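# A sharp threshold for the spectral difference-of-convex copositivity tests on random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Eichfelder proposed three copositivity tests based on difference-of-convex (d.c.) decompositions, and conjectured from simulations that they quickly recognize almost all sums $P+N$ of a positive-semidefinite and a nonnegative matrix. We analyze their random generator, with $N$ multiplied by a fixed $\tau>0$. The following holds with probability tending to one as the order $n$ grows. For $\tau$ below an explicit constant $\tau_1\approx18.22$, the spectral decomposition certifies copositivity without subdivision. For $\tau>\tau_1$, the smallest simplicial cover that it certifies has $e^{\Theta(n)}$ members. For $\tau>9+3\sqrt{11}\approx18.95$, at least $\exp(\Omega(n^{2/3}))$ simplices are needed even if each uses its own best decomposition, and $\exp(O(n^{2/3}\log n))$ suffice.

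**Keywords** copositive matrices · branch-and-bound · lower bounds · random matrices

**Mathematics Subject Classification (2020)** 15B48 · 60B20 · 90C20 · 90C26

## 1 Preliminaries

### 1.1 Introduction

A symmetric matrix $Q$ is copositive if $x^\top Qx\ge0$ for all $x\ge 0$. Bomze and Eichfelder [3] certify this property by writing $Q$ as a difference of positive-semidefinite matrices and solving linear or convex quadratic programs (LPs, QPs) on subsimplices of the standard simplex. Of 5000 random matrices $P+N$, with $P$ positive-semidefinite and $N$ nonnegative, all but one passed their first test without subdivision. They conclude with the belief that almost all such matrices are detected quickly, and much more cheaply than by semidefinite programming [3, Section 7].

We determine how far this belief extends along their own random model. For the generator as published, it is asymptotically correct. If the uniform distribution on $[0,1]$ used for $N$ is replaced by that on $[0,19]$, it fails, and no subdivision rule or choice of decompositions restores it. The matrices are still of the form $P+N$, so one semidefinite feasibility problem still certifies them.

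Undominated d.c. decompositions were studied in [4]. Anstreicher and Burer [2] showed that the optimal d.c. bound for standard quadratic programs is dominated by a semidefinite bound. Simplicial methods with other tests appear in [1,5,16,18]. As far as we know, the average-case evidence on the tests of [3] has been experimental only. The theory of random standard quadratic programs [6,7] concerns independent entries and sparse minimizers, whereas the minimizers here have linearly many positive coordinates.

The transition is caused by a Wigner matrix that perturbs the hard edge of a square Wishart matrix. Such sums have been studied globally, for comparable summands, through a cubic equation [14], and microscopically for complex Gaussian ensembles [8]. We need the individual entries of the negative part, for a real non-Gaussian perturbation. We obtain them by the resolvent method with integration by parts and the Poincaré inequality, for which see [13].

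The paper is organized as follows. Section 2 reduces the three tests to one inequality. Section 3 describes the spectral decomposition of the random matrix, and Section 4 derives the sharp threshold. Section 5 treats arbitrary decompositions. Section 6 compares the constants with the data of [3], and Section 7 concludes.

### 1.2 Terminology and the main result

Let $\{1:n\}=\{1,\dots,n\}$, let $e_i$ be the unit vectors, $e$ their sum, and $E_n=ee^\top$. Put
$$\Delta^s=\{x\ge0:e^\top x=1\},\qquad \alpha_Q=\min\{x^\top Qx:x\in\Delta^s\}.$$
We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|x\|_R=\sqrt{x^\top Rx}$ for $R\succeq0$.

A *d.c. decomposition* (d.c.d.) $Q=(Q+R)-R$ is specified by a matrix $R\succeq0$ with $Q+R\succeq0$. The *spectral* d.c.d. takes $R=Q_-$, where $Q_\pm$ always denote the positive and negative parts of $Q$. We abbreviate $\|x\|_\pm=\|x\|_{Q_\pm}$.

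A *subsimplex* is the convex hull of linearly independent $w_1,\dots,w_n\in\Delta^s$. We identify it with $W=[w_1,\dots,w_n]$. The tests of [3, Theorems 2.6, 2.8 and 2.9] accept $W$ under the following respective conditions.

- **(LP)** For some $x\ge0$, the vector $p=W^\top(Q+R)Wx$ is strictly positive, and $\|Wx\|_{Q+R}\|w_j\|_R\le p_j$ for all $j$.
- **(QP$^-$)** All $\|w_j\|_R>0$, and $\|v\|_{Q+R}\ge1$ on the convex hull of the points $w_j/\|w_j\|_R$.
- **(QP$^+$)** All $\|w_j\|_{Q+R}>0$, and $\|v\|_{Q+R}\ge\max_j\|w_j\|_R/\|w_j\|_{Q+R}$ on the convex hull of the points $w_j/\|w_j\|_{Q+R}$.

A *cover* is a finite family of subsimplices, possibly overlapping, with union $\Delta^s$. Let $L_{\rm sp}(Q)$ be the least size of a cover in which every member passes some test with $R=Q_-$. Let $L_{\rm dc}(Q)$ be the least size when every member may use its own d.c.d. A branch-and-bound proof of copositivity by these tests produces a cover, whatever its subdivision rule. Hence it has at least $L_{\rm dc}(Q)$ leaves, and at least $L_{\rm sp}(Q)$ if it keeps the spectral d.c.d., as in [3].

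The random model of [3, Section 2.2] is as follows. Let $C$ and $A$ be independent $n\times n$ matrices with independent entries, standard normal for $C$ and uniform on $[0,1]$ for $A$. With $b=\min_i2A_{ii}$, put
$$P=CC^\top,\qquad N=A+A^\top-bI_n,\qquad Q=P+\tau N. \tag{1.1}$$
The experiments in [3] have $\tau=1$. Throughout, $\tau>0$ is fixed, and *w.h.p.* means with probability tending to one as $n\to\infty$.

Let $\kappa\approx0.4707$ solve $\mathbb E\max\{Z+\kappa,0\}^2=1$ for a standard normal $Z$, and put
$$\tau_1=9+\sqrt{81+18\kappa^2}\approx18.219,\qquad \tau_2=9+3\sqrt{11}\approx18.950 .$$

**Theorem 1.1** *For $Q$ as in (1.1), the following statements hold w.h.p., with constants $c,K>0$ depending only on $\tau$.*

*(a) If $\tau<\tau_1$, then with the spectral d.c.d. the simplex $\Delta^s$ passes both QP tests, and passes (LP) for a suitable $x$. In particular, $L_{\rm sp}(Q)=1$.*

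*(b) If $\tau>\tau_1$, then $e^{cn}\le L_{\rm sp}(Q)\le\lceil\tau/18\rceil^{\,n-1}$.*

*(c) If $\tau>\tau_2$, then $\exp(cn^{2/3})\le L_{\rm dc}(Q)\le\exp(Kn^{2/3}\log n)$. The upper bound holds for every $\tau>0$, with one d.c.d. for the whole cover.*

Put $d=\tau/\sqrt{18}$. We will show that $Q_-$ approaches $d^2I_n$ entrywise, that $\alpha_Q\to\tau+\kappa^2$, and that $e^\top Qe/n^2\to\tau+1$. The two thresholds solve $d^2=\tau+\kappa^2$ and $d^2=\tau+1$.

## 2 A common form of the three tests

### 2.1 The basic inequality

**Lemma 2.1** *If $W$ passes one of the tests for $R$, then*
$$\sum_j\lambda_j\|w_j\|_R\le\|W\lambda\|_{Q+R}\quad\text{for all }\lambda\ge0. \tag{2.1}$$
*If all $\|w_j\|_R>0$, then (2.1) is equivalent to (QP$^-$). If $R$ is a d.c.d. and (2.1) holds for $R+D$ with $D\succeq0$, then it holds for $R$.*

*Proof* The assertions on (QP$^-$) follow by homogeneity. Under (LP),
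$$\|Wx\|_{Q+R}\sum_j\lambda_j\|w_j\|_R\le\lambda^\top p\le\|W\lambda\|_{Q+R}\|Wx\|_{Q+R},$$
and $\|Wx\|_{Q+R}>0$ because $p\neq0$. Under (QP$^+$), let $\rho$ be the maximum in the test. Then
$$\|W\lambda\|_{Q+R}\ge\rho\sum_j\lambda_j\|w_j\|_{Q+R}\ge\sum_j\lambda_j\|w_j\|_R.$$
Finally, the triangle inequalities in $\mathbb R^2$ and for $\|\cdot\|_D$ give
$$\Big(\sum_j\lambda_j\|w_j\|_{R+D}\Big)^2\ge\Big(\sum_j\lambda_j\|w_j\|_R\Big)^2+\|W\lambda\|_D^2,$$
which proves the last assertion. □

Our lower bounds use only (2.1). They therefore survive the robustification $R\mapsto R+\varepsilon E_n$ of [3, Section 5.1]. Since (2.1) is invariant under rescaling of the vertices, they also survive diagonal normalization with the d.c.d. carried along, as in [3, Section 4.1].

### 2.2 Small subsimplices

For the upper bounds we use the edgewise subdivision [10]. For each integer $k\ge1$, it triangulates the standard simplex in $\mathbb R^l$ into $k^{l-1}$ simplices with vertices in $\frac1k\mathbb Z^l$. Two vertices $w,w'$ of the same simplex differ by at most $1/k$ in each coordinate. As $\|w-w'\|_1\le2$,
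$$|w-w'|^2\le2/k. \tag{2.2}$$
Moreover, every convex combination $x=\sum_j\lambda_jw_j$ satisfies
$$\Big(\sum_j\lambda_j\|w_j\|_R\Big)^2\le\sum_j\lambda_j\|w_j\|_R^2\le\|x\|_R^2+\tfrac12\max_{i,j}\|w_i-w_j\|_R^2, \tag{2.3}$$
because $\sum_j\lambda_j\|w_j\|_R^2-\|x\|_R^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|w_i-w_j\|_R^2$.

## 3 The spectral decomposition of the random matrix

### 3.1 Basic ingredients

Put $U=A-\frac12E_n$, $X=U+U^\top$ and $H=P+\tau X$, so that
$$Q=H+\tau E_n-\tau bI_n.$$
Here $0\le b\le2$, and $b\to0$ in probability. The letter $K$ denotes varying constants independent of $n$. We use five known facts.

**(F1)** The pair $(C,U)$ is a 1-Lipschitz image of a standard Gaussian vector. Hence $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, and a real $\ell$-Lipschitz function satisfies $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2\ell^2)}$.

**(F2)** There is an absolute constant $K_0$ such that $\mathbb P(\|X\|>K_0\sqrt n)\le2e^{-n}$, and $\mathbb E\|SXS\|\le K_0\|S\|\|S\|_F$ for every fixed symmetric $S$. These are [19, Theorem 4.4.5] and Chevet's inequality [19, Theorem 8.7.1] for an ellipsoid. Since $\|X\|_F\le n$, also $\mathbb E\|X\|^2\le Kn$.

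**(F3)** The singular values of a standard Gaussian $n'\times n$ matrix, $n'\le n$, lie in $[\sqrt n-\sqrt{n'}-t,\sqrt n+\sqrt{n'}+t]$ with probability at least $1-2e^{-t^2/2}$ [9, Theorem II.13].

**(F4)** For a closed subset $T$ of the unit sphere and a standard Gaussian vector $\gamma$, we have $\mathbb E\min_{x\in T}|C^\top x|\ge\mathbb E|\gamma|-\mathbb E\max_{x\in T}\gamma^\top x$ [12].

**(F5)** For fixed $t>0$, the system $Cy\ge te$, $|y|\le1$ is w.h.p. feasible if $t<\kappa$ and w.h.p. infeasible if $t>\kappa$. This is Gardner's formula [11], proved in [15]; for the Gaussian form see [17, Lemmas 2 and 4].

By (F3), w.h.p. $\|P\|\le5n$ and $\|Q\|\le(5+2\tau)n$. Let $P^{(l)}$ be the leading principal submatrix of $P$ of order $n-l$. Taking $t=l/(4\sqrt n)$ in (F3) and a union bound, we get w.h.p.
$$P^{(l)}\succeq\frac{l^2}{16n}I\qquad\text{for all integers } l \text{ with } n^{2/3}\le l<n. \tag{3.1}$$
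For the nonnegative part of the sphere, the last expectation in (F4) is at most $\sqrt{n/2}$. With (F1) this gives w.h.p.
$$x^\top Px\ge n|x|^2/16\qquad\text{for all }x\ge0. \tag{3.2}$$

Gaussian tail bounds show that w.h.p. $Q_{ii}=n(1+o(1))$ and $|Q_{ij}|\le K\sqrt{n\log n}$ for all $i\ne j$. Given row $i$ of $C$, the entries $P_{ij}$, $j\ne i$, are independent centered normal variables of variance $P_{ii}$. So w.h.p. every row of $Q$ has a negative entry. Thus the row deletion and truncation steps of [3, Section 4] leave $Q$ unchanged.

### 3.2 The size of the negative eigenvalues

**Lemma 3.1** *There is $K_1=K_1(\tau)\ge1$ such that w.h.p. $Q\succeq\frac12P-K_1n^{1/3}I_n$. In particular, $\|Q_-\|\le K_1n^{1/3}$.*

*Proof* Put $u=K_1n^{1/3}$ and $S=(P+uI_n)^{-1/2}$, and condition on a $C$ satisfying (3.1). By interlacing, the $(l+1)$-st smallest eigenvalue of $P$ is at least $l^2/(16n)$ for $l\ge n^{2/3}$. Hence
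$$\|S\|_F^2\le\frac{\lceil n^{2/3}\rceil}u+\sum_{l\ge n^{2/3}}\frac{16n}{l^2}\le34n^{1/3}.$$
Since $\|S\|^2\le1/u$, fact (F2) gives $\mathbb E\|SXS\|\le K_0\sqrt{34/K_1}$. This is at most $1/(4\tau)$ if $K_1$ is large.

The function $U\mapsto\|SXS\|$ is $(2/u)$-Lipschitz, so w.h.p. $\|SXS\|\le1/(2\tau)$. Then $\tau X\succeq-\frac12(P+uI_n)$ and $Q\succeq\frac12P-(\frac u2+2\tau)I_n$. □

### 3.3 The resolvent near the origin

Put $\sigma^2=\tau^2/6$. For $\operatorname{Im}\zeta>0$ consider
$$\sigma^2m^3+\zeta m^2+1=0. \tag{3.3}$$
This equation has no real root, so the number of its roots in the upper half-plane does not depend on $\zeta$. For $\zeta=it$ and $t\to\infty$, the roots are asymptotic to $-it/\sigma^2$ and $\pm e^{i\pi/4}t^{-1/2}$. Hence exactly one root $m(\zeta)$ has positive imaginary part.

**Proposition 3.2** *Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and put $z=n^{1/3}\zeta$ and $G=(H-zI_n)^{-1}$. For any deterministic sets $\mathcal V_n$ of at most $n^3$ real unit vectors,*
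$$\max_{v\in\mathcal V_n}\big|n^{2/3}v^\top Gv-m(\zeta)\big|\to0\quad\text{in probability.}$$

*Proof* Constants may depend on $\zeta$. Let $\eta=\operatorname{Im}z$, $g=\operatorname{tr}G$ and $m_n=n^{-1/3}\mathbb Eg$. The law of $H$ is invariant under conjugation by signed permutation matrices. Therefore $\mathbb EG=n^{-2/3}m_nI_n$.

*Step 1: concentration.* For a real unit vector $v$, put $\varphi=v^\top Gv$ and $y=Gv$. Then $|y|^2=\operatorname{Im}\varphi/\eta\le|\varphi|/\eta$. From $P=(H-zI_n)+(zI_n-\tau X)$ we obtain
$$|C^\top y|^2\le|\varphi|\Big(1+\frac{|z|+\tau\|X\|}\eta\Big). \tag{3.4}$$
The gradients of $\varphi$ in $C$ and $U$ are $-2y(C^\top y)^\top$ and $-2\tau yy^\top$. Thus
$$|\nabla\varphi|^2\le Kn^{-2/3}(\sqrt n+\|X\|)\,|\varphi|^2. \tag{3.5}$$

Let $\Omega=\{\|X\|\le K_0\sqrt n\}$. Outside $\Omega$ the right-hand side of (3.5) is bounded, since $|\varphi|\le1/\eta$ and $\|X\|\le n$. So (F1) gives
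$$\operatorname{Var}\varphi\le Kn^{-1/6}\,\mathbb E|\varphi|^2+Ke^{-n}.$$
Also $\operatorname{Im}\varphi\ge\eta/(\|H\|+|z|)^2$, so $|\mathbb E\varphi|\ge n^{-2}$ for large $n$. As $\mathbb E|\varphi|^2=\operatorname{Var}\varphi+|\mathbb E\varphi|^2$, we conclude that
$$\mathbb E\,|\varphi/\mathbb E\varphi-1|^2\le Kn^{-1/6}\quad\text{uniformly in }v. \tag{3.6}$$

Since $\operatorname{Im}\varphi>0$, the principal logarithm of $\varphi$ is smooth. By (3.5), its real and imaginary parts are $Kn^{-1/12}$-Lipschitz on the convex set $\Omega$. Extend them to the whole space with the same Lipschitz constant, and apply (F1). By (3.6), the mean of the extension differs from $\log\mathbb E\varphi$ by $o(1)$, uniformly in $v$. Hence, for fixed $t>0$ and large $n$,
$$\mathbb P\big(\Omega\cap\{|\log\varphi-\log\mathbb E\varphi|>t\}\big)\le4\exp(-t^2n^{1/6}/K).$$
A union bound over $\mathcal V_n$ reduces the proposition to the claim $m_n\to m(\zeta)$.

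*Step 2: the Gaussian variables.* Put $f=\operatorname{tr}G(\tau X-zI_n)=n-\operatorname{tr}GP$. With $c_k$ the $k$-th column of $C$,
$$\frac{\partial(GC)_{ik}}{\partial C_{ik}}=G_{ii}-G_{ii}\,c_k^\top Gc_k-(GC)_{ik}^2.$$
Gaussian integration by parts in $\operatorname{tr}GP=\sum_{i,k}C_{ik}(GC)_{ik}$ therefore yields
$$n=\mathbb E[(1+g)f]-\mathbb E\sum_{i,k}(GC)_{ik}^2. \tag{3.7}$$

We have $\mathbb E\|G\|_F^2=\mathbb E\operatorname{Im}g/\eta\le K|m_n|$. Summing (3.4) over $v=e_i$ and using (3.6) and Cauchy–Schwarz gives $\mathbb E\|GC\|_F^2\le Kn^{1/2}|m_n|$. The gradients of $g$ are $-2G^2C$ and $-2\tau G^2$, and $\|G\|\le1/\eta$. Thus $\operatorname{Var}g\le Kn^{-1/6}|m_n|$.

Moreover, $|f|\le Kn\|G\|_F$, so $\mathbb E|f|^2\le Kn^2|m_n|$. Bounding the covariance of $g$ and $f$ by Cauchy–Schwarz, we turn (3.7) into
$$n=(1+n^{1/3}m_n)\,\mathbb Ef+O(n^{11/12}|m_n|). \tag{3.8}$$

*Step 3: the uniform variables.* If $u$ is uniform on $[-\frac12,\frac12]$ and $h$ is smooth, then $\mathbb E[uh(u)]=\mathbb E[\psi(u)h'(u)]$, where $\psi(u)=\frac18-\frac{u^2}2$ has mean $\frac1{12}$. Now $\operatorname{tr}GX=2\sum_{i,j}U_{ij}G_{ij}$, and $\partial G_{ij}/\partial U_{ij}=-\tau(G_{ii}G_{jj}+G_{ij}^2)$. Using (3.6) for the diagonal entries,
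$$\begin{aligned}\tau\,\mathbb E\operatorname{tr}GX&=-2\tau^2\sum_{i,j}\mathbb E\big[\psi(U_{ij})(G_{ii}G_{jj}+G_{ij}^2)\big]\\&=-(\sigma^2+o(1))\,n^{2/3}m_n^2+O(|m_n|).\end{aligned}$$
Hence $\mathbb Ef=-n^{2/3}\big[(\sigma^2+o(1))m_n^2+(\zeta+o(1))m_n\big]$. Substitution in (3.8) gives
$$\sigma^2m_n^3+\zeta m_n^2+1=o(1+|m_n|^3).$$
So $(m_n)$ is bounded, and each limit point is a root of (3.3) in the closed upper half-plane. The only such root is $m(\zeta)$. □

### 3.4 The entries of the negative part

**Theorem 3.3** *In probability, $\max_{i,j}|(Q_--d^2I_n)_{ij}|\to0$, where $d^2=\tau^2/18$.*

*Proof* Let $H'=H+\tau E_n$. Since $\|Q_--H'_-\|\le\tau b\to0$, it suffices to show that $v^\top H'_-v\to d^2$ uniformly over the vectors $v=e_i$ and $v=(e_i+e_j)/\sqrt2$, $i\neq j$.

Proposition 3.2 and polarization give $e^\top Ge=n^{1/3}(m(\zeta)+o(1))$ and $\max_i|(Ge)_i|=o(n^{-1/6})$ in probability. Hence the resolvent $G'$ of $H'$ satisfies, uniformly over our vectors,
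$$v^\top G'v=v^\top Gv-\frac{\tau(v^\top Ge)^2}{1+\tau e^\top Ge}=n^{-2/3}(m(\zeta)+o(1)). \tag{3.9}$$
By passing to subsequences, we may assume that almost surely (3.9) holds for all $\zeta$ in a countable dense set, and that Lemma 3.1 holds for all large $n$.

Choose any sequence of our vectors $v=v_n$. Let $(\lambda_k,u_k)$ be orthonormal eigenpairs of $H'$, and let the measure $\nu_n$ put mass $n^{1/3}(v^\top u_k)^2$ at $n^{-1/3}\lambda_k$. Then
$$\int\frac{d\nu_n(t)}{t-\zeta}=n^{2/3}v^\top G'v\to m(\zeta),\qquad v^\top H'_-v=\int_{t<0}|t|\,d\nu_n(t).$$
The measures $(1+t^2)^{-1}d\nu_n$ have bounded mass, and $m$ extends continuously to the real axis. By compactness and Stieltjes inversion, $\nu_n$ converges vaguely to the measure with density $\pi^{-1}\operatorname{Im}m(t)$. By Lemma 3.1, $\nu_n$ vanishes below $-K_1$. Therefore
$$v^\top H'_-v\to\frac1\pi\operatorname{Im}\int_{-\infty}^0(-t)\,m(t)\,dt, \tag{3.10}$$
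where the imaginary part is taken under the integral.

For real $\zeta=t$, the discriminant of (3.3) is $-4t^3-27\sigma^4$. So $m(t)$ is real for $t\le t_0=-3(\sigma^4/4)^{1/3}$, and it is the root in the upper half-plane for $t>t_0$. As $t$ runs from $t_0$ to $0$, this root moves from the positive double root $(2/\sigma^2)^{1/3}$ to $\sigma^{-2/3}e^{i\pi/3}$. Since $t=-m^{-2}-\sigma^2m$,
$$(-t)\,m\,dt=\big(2m^{-4}+\sigma^2m^{-1}-\sigma^4m^2\big)\,dm .$$
A primitive is $-\frac23m^{-3}+\sigma^2\log m-\frac13\sigma^4m^3$, and $m^3$ is real at both endpoints. Only the logarithm contributes to (3.10), whose value is thus $\sigma^2/3=\tau^2/18$. □

## 4 The threshold for the spectral decomposition

### 4.1 Success at the root

**Lemma 4.1** *Both $\alpha_Q$ and $\alpha_{Q_+}$ tend to $\tau+\kappa^2$ in probability. W.h.p. there is $x^*\in\Delta^s$ with $|x^*|\le2/\sqrt n$ and $\|x^*\|_+^2=\tau+\kappa^2+o(1)$.*

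*Proof* By the minimax theorem, $\sqrt{\alpha_P}=\max_{|y|\le1}\min_i(Cy)_i$. This tends to $\kappa$ by (F5). By (F2) and (3.2), w.h.p.
$$x^\top Qx=\tau+(1+O(n^{-1/2}))\,x^\top Px\quad\text{uniformly on }\Delta^s.$$
Hence $\alpha_Q\to\tau+\kappa^2$.

Let $x^*$ minimize $x^\top Px$ on $\Delta^s$. Since $\kappa<\frac12$, (3.2) gives $|x^*|\le2/\sqrt n$. Lemma 3.1 then gives $\|x^*\|_-^2\le4K_1n^{-2/3}$. Finally, $\alpha_Q\le\alpha_{Q_+}\le\|x^*\|_+^2=\tau+\kappa^2+o(1)$. □

*Proof of Theorem 1.1(a)* Here $d^2<\tau+\kappa^2$. By Theorem 3.3 and Lemma 4.1, there is a constant $\varepsilon>0$ such that w.h.p.
$$\alpha_{Q_+}\ge(1+\varepsilon)\max_i(Q_-)_{ii}\quad\text{and}\quad\min_i(Q_-)_{ii}>0.$$
This implies (2.1) for $W=I_n$, and hence (QP$^-$).

A minimizer $x$ of $x^\top Q_+x$ on $\Delta^s$ satisfies $Q_+x\ge\alpha_{Q_+}e$, so (LP) holds for this $x$.

In (QP$^+$), the minimum of $\|v\|_+^2$ is at least $\alpha_{Q_+}/\max_i(Q_+)_{ii}$. The required value is at most $\max_i(Q_-)_{ii}/\min_i(Q_+)_{ii}$. Since $(Q_+)_{ii}=n(1+o(1))$ uniformly, this test succeeds too. □

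### 4.2 Exponentially many subsimplices

Above $\tau_1$, inequality (2.1) fails at $x^*$ for $W=I_n$. A single suitable subsimplex could remove that one obstruction. We therefore delete a small random fraction of the coordinates of $x^*$, and show that no accepted subsimplex captures many of the resulting points.

For a nonnegative matrix $W$ and $T\subseteq\{1:n\}$, put
$$\Gamma(T)=\{i:W_{ij}>0\text{ for some }j\in T\setminus\{i\}\}.$$

**Lemma 4.2** *Let $T$ contain each index independently with probability $1-\gamma$. For every $h>0$,*
$$\mathbb P\big(\Gamma(T)\subseteq T,\ |\Gamma(T)|\ge h\big)\le7e^{-\gamma h/8}.$$

*Proof* Let $I$ be an independent, uniformly random subset of $\{1:n\}$, and put $F=\Gamma(T\cap I)\setminus I\subseteq\Gamma(T)$. Given $T$, each element of $\Gamma(T)$ lies in $F$ with probability at least $\frac14$. Hence $|F|\ge|\Gamma(T)|/8$ with probability at least $\frac17$. The probability in the lemma is therefore at most $7\,\mathbb P(F\subseteq T,\ |F|\ge h/8)$.

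Given $I$ and $T\cap I$, the set $F$ is determined and disjoint from $I$. It is thus contained in $T$ with probability $(1-\gamma)^{|F|}$. □

*Proof of Theorem 1.1(b)* Define $\theta\in(0,\frac15)$ by $\sqrt{\tau+\kappa^2}=(1-5\theta)d$. Fix a realization of $Q$ for which $x^*$ from Lemma 4.1 exists, $\|Q\|\le(5+2\tau)n$, and
$$(1-\theta)d\le\|e_i\|_-\le(1+\theta)d\quad\text{for all }i.$$

For a constant $\gamma\in(0,\frac12)$, put $x^\circ=x^*+\gamma e/n$. This vector is strictly positive, and $|x^\circ|\le3/\sqrt n$. Let $\xi_1,\dots,\xi_n$ be independent, equal to $0$ with probability $\gamma$, and otherwise uniform on $[1-\gamma,1]$. Define $x_i=\xi_ix_i^\circ$ and $T=\operatorname{supp}x$.

We have $\mathbb E|x-x^\circ|^2\le14\gamma/n$. By Markov's inequality, $|x-x^*|\le7\sqrt{\gamma/n}$ with probability at least $\frac12$. If $\gamma=\gamma(\tau)$ is small enough and $n$ is large, this event implies
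$$e^\top x\ge1-\theta,\qquad\|x\|_+\le(1-4\theta)d. \tag{4.1}$$

Now fix a subsimplex $W$ satisfying (2.1) for $R=Q_-$. Since $\det W\neq0$, we can order its columns so that all $W_{jj}>0$. Suppose that $x=W\lambda$ with $\lambda\ge0$, and that (4.1) holds.

The set $J=\{j:\operatorname{supp}w_j\subseteq T\}$ contains $\operatorname{supp}\lambda$ and is contained in $T$. Given $T$, the vector $x$ has a density on $\mathbb R^T$. So, outside a null event, $x$ can lie in the span of $\{w_j:j\in J\}$ only if $J=T$. Consequently $\Gamma(T)\subseteq T$.

Next let $y=\sum_j\lambda_j(w_j-W_{jj}e_j)$. Then $0\le y\le x$ and $\operatorname{supp}y\subseteq\Gamma(T)$. The triangle inequality gives
$$\|w_j\|_-\ge d\,\big(1-\theta-2(1-W_{jj})\big).$$
Since $e^\top\lambda=e^\top x$, (2.1) and (4.1) imply $(1-\theta)^2-2e^\top y\le1-4\theta$. Hence
$$\theta\le e^\top y\le\sqrt{|\Gamma(T)|}\,|x|\le3\sqrt{|\Gamma(T)|/n}.$$

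By Lemma 4.2, the probability that $x$ satisfies (4.1) and lies in the cone of $W$ is at most $7\exp(-\gamma\theta^2n/72)$. These events have total probability at least $\frac12$ over any cover. Thus
$$L_{\rm sp}(Q)\ge\tfrac1{14}\exp(\gamma\theta^2n/72).$$

For the upper bound, take the edgewise subdivision with $k=\lceil\tau/18\rceil$. By Theorem 3.3 and (2.2), vertices of a common simplex satisfy
$$\tfrac12\|w-w'\|_-^2\le d^2/k+o(1)\le\tau+o(1)<\alpha_Q.$$
So (2.3) gives (2.1). Every vertex has $\|w\|_-^2\ge d^2/k-o(1)>0$, and hence every simplex passes (QP$^-$). □

## 5 Other choices of the decomposition

### 5.1 A condition that is necessary for every decomposition

The next inequality involves only the spectral d.c.d., although $W$ may be accepted using any other. We write $W_{JJ}$ for the principal submatrix indexed by $J$.

**Proposition 5.1** *Let $Q$ be any symmetric matrix, and let $W$ satisfy (2.1) for some d.c.d. Let $0<\theta<1$ and $J\subseteq\{1:n\}$ be such that every row of $W_{JJ}-I$ has $\ell_1$-norm at most $\theta$. With $y=\sum_{j\in J}w_j$,*
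$$\operatorname{tr}Q_--(n-|J|)\|Q_-\|\le\frac{\max_i\|e_i\|_-}{1-\theta}\sqrt{y^\top Qy}. \tag{5.1}$$

*Proof* Let $V=\operatorname{span}\{w_j:j\in J\}$. We first construct $R'\succeq0$ such that
$$Q+R'\text{ is positive-semidefinite on }V,\qquad\sum_{j\in J}\|w_j\|_{R'}\le\sqrt{y^\top Qy}. \tag{5.2}$$

By (2.1) and the minimax theorem, there is $p=(Q+R)^{1/2}u$ with $|u|\le1$ and $p^\top w_j\ge\|w_j\|_R$ for all $j$. The matrix $M=pp^\top-R$ has at most one positive eigenvalue. It satisfies $M\preceq Q$, and $w_i^\top Mw_j\ge0$ for all $i,j$ by Cauchy–Schwarz.

If $y^\top My=0$, then the form $M$ vanishes on $V$, and $R'=0$ satisfies (5.2). Otherwise put
$$q=My/\sqrt{y^\top My},\qquad R'=qq^\top-M.$$
The form $M$ is negative-semidefinite on the $M$-orthogonal complement of $y$, so $R'\succeq0$. Also $Q+R'\succeq qq^\top$ and $\|w_j\|_{R'}\le q^\top w_j$. Summing over $J$ proves (5.2), since $q^\top y=\sqrt{y^\top My}$.

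Let $Y=Q_-^{1/2}$, and let $F$ be its range. For $v\in F\cap V$ we have $v^\top Qv=-|Yv|^2$, so $|Yv|\le\|v\|_{R'}$. Thus $(R')^{1/2}v\mapsto Yv$ is a well-defined contraction on $(R')^{1/2}(F\cap V)$. Extend it by zero on the orthogonal complement and compose with $(R')^{1/2}$. This gives a linear map $S$ with
$$Sv=Yv\quad(v\in F\cap V),\qquad|Sx|\le\|x\|_{R'}\quad(x\in\mathbb R^n).$$

The subspace $\{u\in F:Yu\in V\}$ has codimension at most $n-|J|$ in $F$. For an orthonormal basis $(u_k)$ of it,
$$\sum_ku_k^\top SYu_k=\sum_ku_k^\top Q_-u_k\ge\operatorname{tr}Q_--(n-|J|)\|Q_-\|.$$

On the other hand, let $a_j^\top$ be row $j$ of $W_{JJ}^{-1}$, padded with zeros. The Neumann series gives $\|a_j\|_1\le1/(1-\theta)$. Every $v\in V$ equals $\sum_{j\in J}(a_j^\top v)w_j$. Therefore
$$\begin{aligned}\sum_ku_k^\top SYu_k&=\sum_{j\in J}\sum_k(u_k^\top Sw_j)(u_k^\top Ya_j)\\&\le\sum_{j\in J}|Sw_j|\,|Ya_j|\le\frac{\max_i\|e_i\|_-}{1-\theta}\sum_{j\in J}\|w_j\|_{R'}.\end{aligned}$$
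Now apply (5.2). □

### 5.2 Small covers contain a nearly standard simplex

The following lemma refines the classical method of counting simplices by Hadamard's inequality.

**Lemma 5.2** *Let $n\ge2$ and $0<\theta<1$. Every cover with at most $e^r/2$ members contains a $W$ with the following property. After reordering its columns, there is $J\subseteq\{1:n\}$ such that every row of $W_{JJ}-I$ has $\ell_1$-norm at most $\theta$, and*
$$n-|J|\le\frac{35r}\theta,\qquad\Big|e-\sum_{j\in J}w_j\Big|^2\le\frac{156\,r\log n}\theta.$$

*Proof* Let $\xi$ have independent standard exponential coordinates. Then $\|\xi\|_\infty\le2\log n$ with probability at least $\frac12$. So some member $W$ satisfies
$$\begin{aligned}e^{-r}&\le\mathbb P\big(\xi\in W\mathbb R^n_+,\ \|\xi\|_\infty\le2\log n\big)\\&=|\det W|\cdot\mathbb P\big(\|W\xi\|_\infty\le2\log n\big).\end{aligned}$$
The equality is a change of variables, using $e^\top W=e^\top$. Both factors are at most one, so both are at least $e^{-r}$.

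Put $\delta_j=1-\max_iW_{ij}$. As $|w_j|^2\le1-\delta_j$, Hadamard's inequality gives $\sum_j\delta_j\le2r$. We discard columns in four rounds.

First discard the at most $24r$ columns with $\delta_j>\frac1{12}$. Each remaining column is within $\ell_1$-distance $2\delta_j\le\frac16$ of a unique unit vector.

Second, discard each remaining column that shares its unit vector with an earlier remaining column. The determinant is, in absolute value, the product of the distances of the columns from the spans of their predecessors. Each column discarded now contributes a factor at most $\frac13$, and all other factors are at most one. So at most $r$ columns are lost. Reorder the columns so that each surviving $w_j$ is close to $e_j$.

Third, let $\bar\xi$ be the conditional mean of $\xi$ given $\|W\xi\|_\infty\le2\log n$, and let $B=\{j:\bar\xi_j\le\frac12\}$. By Jensen's inequality,
$$2^{-|B|}=\mathbb E\exp\Big(-\sum_{j\in B}\xi_j\Big)\ge e^{-r}e^{-|B|/2}.$$
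Hence $|B|\le6r$. Discard $B$, and call the set of survivors $J_0$.

Fourth, the absolute values of the entries of $W_{J_0J_0}-I$ sum to at most $4r$. Discard the at most $4r/\theta$ indices whose rows have $\ell_1$-norm above $\theta$. The remaining set $J$ has the row property, and $n-|J|\le(31+4/\theta)r\le35r/\theta$.

Finally, $y=\sum_{j\in J}w_j$ satisfies $0\le y\le2W\bar\xi\le(4\log n)e$. Also $\|y-e\|_1\le4r+n-|J|\le39r/\theta$. The last assertion follows from $|y-e|^2\le\|y-e\|_1\|y-e\|_\infty$. □

### 5.3 The exponent two thirds

*Proof of Theorem 1.1(c)* For $\tau>\tau_2$ we have $d>\sqrt{\tau+1}$. Choose first $\theta>0$ and then $c>0$ so small that
$$d^2-\frac{35cK_1}\theta>\frac{d\sqrt{\tau+1}}{1-\theta}. \tag{5.3}$$
Since $e^\top Pe/n$ is chi-squared with $n$ degrees of freedom, (F2) gives w.h.p. $e^\top Qe=n^2(\tau+1+o(1))$.

Suppose that $L_{\rm dc}(Q)\le\frac12\exp(cn^{2/3})$. Take $W$ and $J$ from Lemma 5.2 with $r=cn^{2/3}$, and put $y=\sum_{j\in J}w_j$. Then $|y-e|=o(\sqrt n)$. As $\|Q\|=O(n)$, also $y^\top Qy=n^2(\tau+1+o(1))$. Divide (5.1) by $n$ and apply Lemma 3.1 and Theorem 3.3. We obtain
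$$d^2-\frac{35cK_1}\theta\le\frac{d\sqrt{\tau+1}}{1-\theta}+o(1),$$
contrary to (5.3). Decreasing $c$ absorbs the factor $\frac12$.

For the upper bound, let $\tau>0$ be arbitrary and $l=\lceil8\sqrt{K_1}\,n^{2/3}\rceil$. By (3.1) and Lemma 3.1, w.h.p. the leading principal submatrix of $Q$ of order $n-l$ is $\succeq I$. Write $x=(x',x'')$ with $x''\in\mathbb R^l$. Then
$$x^\top Qx\ge|x'|^2-2\|Q\||x'||x''|-\|Q\||x''|^2\ge-t|x''|^2,$$
where $t=\|Q\|^2+\|Q\|=O(n^2)$. So $x^\top Rx=t|x''|^2$ defines a d.c.d.

Subdivide the face spanned by the last $l$ unit vectors edgewise, with $k=\lceil t/\tau\rceil$. Join each piece to $e_1,\dots,e_{n-l}$. This triangulates $\Delta^s$ into $k^{l-1}=\exp(O(n^{2/3}\log n))$ subsimplices. The added vertices lie in $\ker R$. Applying (2.2) and (2.3) to the other vertices, we get for every $\lambda\in\Delta^s$
$$\Big(\sum_j\lambda_j\|w_j\|_R\Big)^2\le\|W\lambda\|_R^2+\frac tk<\|W\lambda\|_R^2+\alpha_Q\le\|W\lambda\|_{Q+R}^2.$$
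By compactness, the strict inequality persists for $R+\varepsilon E_n$ with small $\varepsilon>0$. With this d.c.d., every subsimplex passes (QP$^-$). □

In particular, for every $\tau>\tau_1$ the spectral d.c.d. needs $e^{\Omega(n)}$ times as many subsimplices as a robustified diagonal one.

## 6 Empirical evidence

This section is a heuristic consistency check, and no proof depends on it. Table 2.1 of [3] records, for $\tau=1$ and 1000 matrices of each order, how often $Q_+e>0$ and how often (LP) holds with $x=e$.

For large $n$ we have $e^\top Q_+e\approx2n^2$ and $(Q_+e)_i\approx n(2+Z_i)$, with $Z_i$ standard normal. Inserting $(Q_-)_{ii}\approx\frac1{18}$ from Theorem 3.3 turns (LP) into $2+Z_i\ge\frac13$ for all $i$. Treating the $Z_i$ as independent predicts the frequencies $\Phi(2)^n$ and $\Phi(5/3)^n$, where $\Phi$ is the standard normal distribution function.

| $n$ | $Q_+e>0$ in [3] | $1000\,\Phi(2)^n$ | (LP) with $x=e$ in [3] | $1000\,\Phi(5/3)^n$ |
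|---|---|---|---|---|
| 10 | 852 | 794 | 714 | 613 |
| 20 | 672 | 631 | 466 | 376 |
| 50 | 302 | 316 | 94 | 86 |
| 100 | 94 | 100 | 6 | 7 |
| 200 | 10 | 10 | 0 | 0 |

**Table 6.1** Published counts and heuristic predictions, with no fitted parameter.

## 7 Conclusions and outlook

In the model (1.1), the spectral tests asymptotically compare two constants: the diagonal value $\tau^2/18$ of $Q_-$ and the minimum $\tau+\kappa^2$ of the quadratic form. At $\tau=1$ the second exceeds the first by a factor of about 22, which accounts for the success at the root observed in [3]. Once their order is reversed, the smallest certificate jumps from one simplex to exponentially many. Other decompositions can postpone the loss of polynomial-size certificates by at most about four percent in $\tau$. Beyond $\tau_2$, the best they achieve is $\exp(n^{2/3+o(1)})$ simplices.

The results are asymptotic, and we have not estimated the order $n$ at which the lower bounds become significant in practice. We leave open the case $\tau=\tau_1$, the size of $L_{\rm dc}(Q)$ for $\tau_1<\tau\le\tau_2$, and the logarithmic gap in Theorem 1.1(c). We have also not analyzed the particular LP point chosen in [3]. This does not affect termination at the root, since the algorithm runs the QP tests whenever the LP test fails.
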